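# The height of the peak: optimal matrix-vector complexity of Gaussian split equality problems near the critical ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the experiments of Dong and Jiang on random split equality problems, the cost of projection algorithms peaks at an intermediate number of equations. We ask whether any algorithm can avoid this peak. We answer the question for the Gaussian version of their example, with the dimensions tending to infinity first. Let the number of equations be at relative distance $\varepsilon$ from an explicit critical value. The task is to find a nonzero solution below that value and a separating hyperplane above it, each to relative tolerance $\eta$. As $\varepsilon,\eta\to0$, the least possible number of rounds of matrix-vector products is asymptotic to
$$\Lambda\tau^{-2/3}(\varepsilon+2\eta)^{-1/3}+2\log(1/\eta)/\log(1/r).$$
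Here $\tau$ and $r$ are explicit. The absolute constant $\Lambda$ is defined by a variational problem and is the same on both sides. The lower bound covers all randomized adaptive algorithms with a sublinear number of products per round. The upper bound needs only one product with the matrix and one with its transpose per round.

**MSC:** 90C25; 68Q17; 60B20

**Keywords:** split equality problem; projection algorithm; matrix-vector complexity; phase transition

## 1 Introduction

Consider matrices $A\in\mathbb R^{J\times N}$ and $B\in\mathbb R^{J\times M}$, and closed convex sets $C\subseteq\mathbb R^N$ and $Q\subseteq\mathbb R^M$. The split equality problem (SEP) of Moudafi [1] asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1}$$

Dong and Jiang [2] tested their simultaneous and semi-alternating algorithms on an example in which $C$ is a ball about the origin, $Q$ is a box $[0,u]$, and the matrix entries are uniform on $[0,1]$. The number of matrix-vector products had a pronounced peak as a function of $J$. They reported no peak for FISTA [3], and suggested adding inertia to their methods. This raises a question: *can the peak be removed, and if not, how low can it be made?* We study it in the following model.

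**Example 1.1** Let $n=N+M\to\infty$, with $N/n\to\nu\in(0,1)$ and $J/n\to\alpha\in(0,1)$. The entries of $A$ and $B$ are independent normal variables with variance $1$ and a fixed mean $m\ne0$. (The uniform law of [2], scaled to unit variance, has mean $\sqrt3$.) Put
$$K=[A,-B],\qquad D=\mathbb R^N\times\mathbb R^M_+,\qquad D^*=\{0\}\times\mathbb R^M_+ .$$
Near the origin, the set $C\times Q$ of [2] coincides with the cone $D$.

Let $\xi$ be standard normal, with density $\phi$ and distribution function $\Phi$. Define $\tau>0$ and the critical ratio $\alpha_*$ by
$$\nu\tau=(1-\nu)E(\xi-\tau)^+,\qquad \alpha_*=\nu+(1-\nu)\Phi(-\tau). \tag{2}$$
Since the origin always solves this SEP, we measure residuals in relative terms. For $\varepsilon\ge0$ and $\eta>0$, we pose one problem on each side of $\alpha_*$.

- **(S)** For $\alpha=(1-\varepsilon)\alpha_*$, find $z=(x,y)\in D\setminus\{0\}$ with $\|Kz\|\le\eta\sqrt J\|z\|$.
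- **(H)** For $\alpha=(1+\varepsilon)\alpha_*$, find $h\neq0$ with $\operatorname{dist}(K^*h,D^*)\le\eta\sqrt J\|h\|$.

A small multiple of a solution of (S) lies in $C\times Q$. Problem (H) is the approximate form of the dual alternative: if $K^*h\in D^*$, then $h^\perp$ separates $AC$ from $BQ$.

An *algorithm* sees $K$ only through rounds of products. In one round it multiplies $K$ by at most $b=b_n=o(n)$ vectors, and then multiplies $K^*$ by at most $b$ vectors. The vectors and the output may be arbitrary measurable functions of earlier answers and of independent random variables. The parameters of the model are known, and all other operations, including projections, are free.

Set $r=\alpha_*$ for (S) and $r=\nu/\alpha_*$ for (H). Theorems 3.1 and 3.2 show that, when $n\to\infty$ and then $\varepsilon,\eta\to0$, the optimal number of rounds is asymptotic to
$$R(\varepsilon,\eta)=\frac{\Lambda}{\tau^{2/3}(\varepsilon+2\eta)^{1/3}}+\frac{2\log(1/\eta)}{\log(1/r)}, \tag{3}$$
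where $\Lambda\in(0,\infty)$ is the absolute constant defined in (9). In this model, therefore, the peak cannot be removed. Its lowest possible profile is a symmetric inverse cube root, and high accuracy costs an additive logarithm.

Solvability thresholds for random conic systems are well understood [4, 5]. Equations of the form (2) occur in [4] and in the replica calculation of Landmann and Engel [6], and we claim no novelty for them. Hwang and Ikeda [7] studied a related peak for gradient descent on the perceptron. For centered Gaussian data, Gordon's inequality bounds the conic condition number by $O(1/\varepsilon)$ [8], so an estimate linear in this bound gives the exponent $1$ in place of $1/3$.

Worst-case matrix-vector complexity has been studied for linear systems [9] and for matrix games. For games, the deterministic complexity has exponent $2/3$ in the inverse accuracy, up to logarithms [10, 11]. Lower bounds on random data are known for eigenvector and estimation problems [12, 13]. The closest work we know is [14], which treats forward and transpose products for the binary perceptron. Like us, it follows the distance from the output to the span of earlier queries. To our knowledge, the literature contains neither the exponent $1/3$ in (3) nor the existence of a leading constant.

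We borrow two ideas. Gaussian conditioning along adaptive queries goes back to [15, 16]. The design of algorithms from Brownian martingales comes from incremental message passing [17–19]. Those works determine what can be reached in arbitrarily many rounds, while we count the rounds.

Section 2 collects the probabilistic tools. Section 3 studies a scalar problem and derives both bounds from it. Section 4 gives consequences for projection algorithms, and Section 5 compares (2) with the tables of [2].

## 2 Preliminaries

For random variables, $\|\cdot\|$ is the $L^2$ norm. The letters $c$ and $L$ denote positive constants depending only on $\nu$, unless other arguments are shown. The symbol $o_n$ refers to $n\to\infty$, in probability and in the Euclidean or operator norm. From now on, $o$ refers to $\delta\to0$, where
$$\delta=\big((\varepsilon+2\eta)/\tau\big)^{1/3}.$$

The function $\Psi(x)=\nu(1+x^2)+(1-\nu)\|(\xi-x)^+\|^2$ satisfies $\Psi''\ge2\nu$ and is minimized at $\tau$. With $\phi_*=\phi(\tau)$, equation (2) and Gaussian integration by parts give
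$$\Psi(\tau)=\alpha_*,\qquad(1-\nu)\Phi(\tau)=1-\alpha_*,\qquad(1-\nu)\phi_*=\alpha_*\tau. \tag{4}$$
In particular, $(1-\nu)\phi_*\delta^3=\alpha_*(\varepsilon+2\eta)$, and the first term of (3) equals $\Lambda/(\tau\delta)$.

We shall use the Gaussian Poincaré inequality, $\operatorname{Var}f(g)\le E\|\nabla f(g)\|^2$, where $g$ is a standard normal vector and $f$ is locally Lipschitz.

**Lemma 2.1** *Let $\mathcal P$ and $\mathcal Q$ be independent $\sigma$-fields, let $\mathcal P'\subseteq\mathcal P$, and let $\bar Z=E[Z\mid\mathcal P'\vee\mathcal Q]$ with $Z\in L^2$. Then*
$$\|\bar Z-E[\bar Z\mid\mathcal P']\|\le\|Z-E[Z\mid\mathcal P]\|.$$

*Proof* Apply the contraction $E[\,\cdot\mid\mathcal P'\vee\mathcal Q]$ to $Z-E[Z\mid\mathcal P]$. □

Write $K=G+m\mathbf 1s^*$, where $G$ is standard Gaussian and $s=(\mathbf 1_N,-\mathbf 1_M)$. Products with $K$ and with $G$ determine each other.

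Fix the number $k$ of rounds. After padding and orthonormalizing, the queries of round $j$ form matrices $V_j\in\mathbb R^{n\times b}$ and $U_j\in\mathbb R^{J\times b}$. Their columns are orthonormal and orthogonal to the earlier queries on the same side. Let $\mathcal V_j$ and $\mathcal U_j$ be the spans of the first $j$ blocks.

**Lemma 2.2** (cf. [15, 16]) *The algorithm can compute standard Gaussian matrices $F_j\in\mathbb R^{J\times b}$ and $H_j\in\mathbb R^{n\times b}$, each independent of the history preceding it in the order $V_1,F_1,U_1,H_1,V_2,\dots$, such that*
$$G=\sum_{j\le k}(F_jV_j^*+U_jH_j^*)+P^\perp_{\mathcal U_k}GP^\perp_{\mathcal V_k}+o_n(\sqrt n). \tag{5}$$
*With $F=[F_1,\dots,F_k]$ and $H=[H_1,\dots,H_k]$, we have*
$$F^*F=J\,\mathrm{Id}+o_n(n),\quad H^*H=n\,\mathrm{Id}+o_n(n),\quad F^*\mathbf 1=o_n(n),\quad U_i^*F_j=o_n(\sqrt n)\ \ (i<j). \tag{6}$$
*Moreover, $\|G\|\le2\sqrt n$ with probability tending to one.*

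*Proof* Given the history, the restriction of $G$ to the orthogonal complements of the queried spaces is standard Gaussian. This follows by induction, since each query reveals one orthogonal component of that restriction.

Form $F_j$ by adding independent standard Gaussian columns in $\mathcal U_{j-1}$ to $P^\perp_{\mathcal U_{j-1}}GV_j$. Form $H_j$ in the same way from $P^\perp_{\mathcal V_j}G^*U_j$. The added parts are $o_n(\sqrt n)$ because $kb/n\to0$. We obtain (5) by summing
$$P^\perp_{\mathcal U_{j-1}}GP^\perp_{\mathcal V_{j-1}}-P^\perp_{\mathcal U_j}GP^\perp_{\mathcal V_j}=P^\perp_{\mathcal U_{j-1}}GV_jV_j^*+U_jU_j^*GP^\perp_{\mathcal V_j}.$$
The other claims are the standard bounds on the extreme singular values of Gaussian matrices. □

**Lemma 2.3** *There are events $\Omega_n$, of probability tending to one, on which the estimates of Lemma 2.2 hold deterministically and the following is true. Along any subsequence, choose outcomes in $\Omega_n$, vectors $z$ with $\|z\|=O(\sqrt n)$, and unit vectors $e_j\in\mathbb R^b$. Put $g_j=H_je_j$. Along a further subsequence, the empirical law of the coordinates of $(s,g_1,\dots,g_k,z)$ converges to the law of some $(S,\xi_1,\dots,\xi_k,Z)$, and there is a filtration $(\mathcal G_j)$ such that:*

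(i) *$S$ is $\mathcal G_0$-measurable, and $\xi_j$ is standard normal, $\mathcal G_j$-measurable and independent of $\mathcal G_{j-1}$;*

(ii) *$\langle z,s\rangle/n\to E[ZS]$ and $\langle z,g_j\rangle/n\to E[Z\xi_j]$;*

(iii) *$\|Z\|\le\liminf\|z\|/\sqrt n$ and $\|Z-E[Z\mid\mathcal G_{j-1}]\|\le\liminf\operatorname{dist}(z,\mathcal V_j)/\sqrt n$.*

*Proof* Put $p_j=P_{\mathcal V_j}z$. Given the history before $H_j$, the vectors $s,p_1,g_1,\dots,g_{j-1},p_j$ lie in a known subspace of dimension $o_n(n)$.

Fix a tuple of vectors in this subspace, a unit vector $e_j$, and a bounded Lipschitz function $f$. Consider the average of $f$ over the coordinates of the tuple together with $H_je_j$. By Hoeffding's inequality, any fixed deviation of this average from its conditional mean has probability exponentially small in $n$.

The tuples of norm $O(\sqrt n)$ and the vectors $e_j$ have nets of any fixed relative mesh and of size $e^{o_n(n)}$. Since $\|H_j\|\le2\sqrt n$ with high probability, the deviation tends to zero in probability, uniformly over all these choices. A diagonal argument over countably many test functions and norm bounds defines $\Omega_n$.

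The empirical laws of $(s,p_1,g_1,\dots,p_k,g_k,z)$ are tight. In any limit $(S,P_1,\xi_1,\dots,P_k,\xi_k,Z)$, each $\xi_j$ is standard normal and independent of the variables before it. Let $\mathcal G_{j-1}$ be generated by those variables, and let $\mathcal G_k$ be generated by all the variables. This gives (i), and Fatou's lemma gives (iii). Finally, $\|g_j\|^2/n\to E\xi_j^2$, so the squared coordinates of $g_j$ are uniformly integrable. The Cauchy–Schwarz inequality then gives (ii). □

## 3 Main results

### 3.1 A scalar problem

In this section time runs downward, so that $t$ is the variance not yet revealed. Let $X_t$ be a Brownian motion that ends at $t=0$. Write $E_t$ for conditional expectation given $(X_u)_{u\ge t}$, and put
$$\operatorname{Var}_tY=E(Y-E_tY)^2,\qquad\Delta_t=X_0^+-E_tX_0^+ .$$
We use two initial conditions.

- In the *Gaussian model*, the motion starts from $X_1=\mu$, where $|\mu|\le\tau+1$.
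- In the *flat model*, it starts at time $2T$ from Lebesgue measure, and $E$ is the integral for the resulting $\sigma$-finite measure. We mark flat quantities with a hat when necessary.

**Definition 3.1** A *perturbation* is a square-integrable function $I\ge0$ of the path. In the flat model it must also vanish when $|X_{2T}|$ is large. Its *cost* and *gain* are
$$\operatorname{cost}(I)=E[I^2+2X_0^+I],\qquad\Gamma_I(t)=\Gamma_0(t)-E\big[2I\Delta_t+(I-E_tI)^2\big], \tag{7}$$
where $\Gamma_0(t)=\int_0^tE[\Phi(X_u/\sqrt u)\,\Phi(-X_u/\sqrt u)]\,du$.

The cost is convex in $I$. The gain is concave in $I$, continuous in $t$, and zero at $t=0$. In the flat model, $\hat\Gamma_0(t)=2t^{3/2}/(3\sqrt\pi)$.

The martingale $E_uX_0^+$ has Itô integrand $\Phi(X_u/\sqrt u)$. Hence, in the Gaussian model, the variable $Y=X_0^++I$ satisfies
$$\operatorname{cost}(I)=\|Y\|^2-\|X_0^+\|^2,\qquad\Gamma_I(t)=\Phi(\mu)t-\operatorname{Var}_tY. \tag{8}$$

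We shall see that $\varepsilon+2\eta$ limits the cost, and that the gain measures the progress of one round. Accordingly we define, with $1/0=\infty$,
$$\Lambda(T)=\inf_{\widehat{\operatorname{cost}}(\hat I)\le1}\int_0^T\frac{du}{(\hat\Gamma_{\hat I}(u)+1/T)^+},\qquad\Lambda=\sup_{T\ge1}\Lambda(T). \tag{9}$$
No parameter of the SEP enters this definition.

**Lemma 3.1** *In both models, $ct^{3/2}\le\Gamma_0(t)\le Lt^{3/2}$, and*
$$|\Gamma_I(t)-\Gamma_0(t)|\le E\big[2I|\Delta_t|+I^2\big]\le\operatorname{cost}(I)+Lt^{3/4}\operatorname{cost}(I)^{1/2}.$$

*Proof* In the Gaussian model with $u\le1/2$, the density of $X_u$ is bounded, and it is bounded below on $[-1,1]$. This gives the bounds on $\Gamma_0$.

For $\kappa>0$ put $\zeta_{t,\kappa}=(|\Delta_t|-\kappa X_0^+)^+$. We claim that
$$E[\zeta_{t,\kappa}^2\mid X_{t'}=x]\le L(t',\kappa)/(1+x^2)\qquad(t\le t'). \tag{10}$$
For $x\le0$, the left side is at most $E[(X_0^+)^2\mid X_{t'}=x]$. For $x>0$, note that $\zeta_{t,\kappa}\le|\Delta_t|\le|X_0-X_t|+\sqrt t$, and that $\zeta_{t,\kappa}$ vanishes unless $X_0<x/2$ or $|\Delta_t|>\kappa x/2$. In both cases Gaussian tail bounds give (10).

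By (10) and Brownian scaling, $E\zeta_{t,1}^2\le Lt^{3/2}$ in the flat model. The same bound follows in the Gaussian model for $t\le1/2$, and it is trivial there for larger $t$. Now use
$$E[I|\Delta_t|]\le E[IX_0^+]+\|I\|\,\|\zeta_{t,1}\|.\qquad\square$$

**Lemma 3.2** *Fix $T$, and let $\delta\to0$ and $|\mu|\to\tau$.*

(i) *For a flat perturbation $\hat I$, put $I=\delta\hat I\big((X_{\delta^2u}/\delta)_{u\le2T}\big)$. Then*
$$\operatorname{cost}(I)=(1+o(1))\phi_*\delta^3\,\widehat{\operatorname{cost}}(\hat I),\qquad\Gamma_I(\delta^2u)=\phi_*\delta^3\big(\hat\Gamma_{\hat I}(u)+o(1)\big).$$
*For fixed $\varrho$, this is uniform in $u\le2T$ and in all $\hat I$ of bounded cost that vanish for $|X_{2T}|>\varrho$.*

(ii) *For every $\omega>0$ there is a $\varrho$ with the following property. If $\operatorname{cost}(I)\le(1+o(1))\phi_*\delta^3$ in the Gaussian model and $\delta$ is small, then some flat $\hat I$ of cost at most $1$, vanishing for $|X_{2T}|>\varrho$, satisfies*
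$$\Gamma_I(\delta^2u)\le\phi_*\delta^3\big(\hat\Gamma_{\hat I}(u)+\omega\big)\qquad(u\le2T).$$

*Proof* (i) The density of $X_{2T\delta^2}/\delta$ is at most $\delta$, and it equals $(1+o(1))\phi_*\delta$ uniformly on $[-\varrho,\varrho]$. The integrands involving $I$ in (7) scale by $\delta^2$, and Lemma 3.1 bounds their absolute integrals. The term $\Gamma_0$ converges by dominated convergence.

(ii) Condition $I$ on $(X_t)_{t\le2T\delta^2}$. By Jensen's inequality and Lemma 2.1, this neither raises the cost nor lowers the gain on $[0,2T\delta^2]$.

Next set $I$ equal to zero on $\{|X_{2T\delta^2}|>\varrho\delta\}$. By (7) and (10), the gain drops by at most
$$\kappa\operatorname{cost}(I)+2\operatorname{cost}(I)^{1/2}\big(2L(2T,\kappa)\delta^3/\varrho\big)^{1/2}.$$
This is less than $\omega\phi_*\delta^3/2$ if we take $\kappa$ small and then $\varrho$ large. The result has the form in (i), with flat cost at most $1+o(1)$. Multiplication by $1-o(1)$ makes that cost at most $1$, and changes the flat gain by $o(1)$. □

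The unperturbed gain $\hat\Gamma_0$ is too small near zero for $1/\hat\Gamma_0$ to be integrable. The next lemma repairs this by acting on many scales at once. Put $\psi(u)=\max\{u^{15/16},u^{3/2}\}$, so that $1/\psi$ is integrable on $(0,\infty)$.

**Lemma 3.3** *For $\mu=\pm\tau$ and small $\delta$, there is a perturbation $I^\sharp$ with $\operatorname{cost}(I^\sharp)\le\phi_*\delta^3/2$, $EI^\sharp\le L\delta^2$, $\Gamma_{I^\sharp}\ge0$, and*
$$\Gamma_{I^\sharp}(\delta^2u)\ge c\delta^3\psi(u)\qquad(\delta^8\le u\le\delta^{-2}).$$
*Moreover, $0<\Lambda<\infty$.*

*Proof* Let $\chi(x)=(1-|x-2|)^+$. For $0<a\le w\le1$ with $a^2\le1/2$, put
$$I_{a,w}=\chi(X_{a^2}/w)\,(X_{a^2}-X_0)^+.$$
The event $\{w\le X_{a^2}\le3w\}$ has probability at most $Lw$, and $E\chi(X_{a^2}/w)\ge cw$. Hence $EI_{a,w}\le Lwa$ and $\operatorname{cost}(I_{a,w})\le Lw^2a$.

Write $X_0^++I_{a,w}=f(X_{a^2},X_0)$, and abbreviate $\chi=\chi(X_{a^2}/w)$. Then $\partial_2f=1_{\{X_0>0\}}-\chi1_{\{X_0<X_{a^2}\}}$. Since $0\le\chi\le1$ and $2\Phi(-1)<1/3$,
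$$E(\partial_2f)^2\le\Phi(\mu)-E\big[\chi\cdot\big(\tfrac12-2\Phi(-X_{a^2}/a)\big)\big]\le\Phi(\mu)-cw.$$
Also $\partial_1f+\partial_2f=1_{\{X_0>0\}}+w^{-1}\chi'(X_{a^2}/w)(X_{a^2}-X_0)^+$, and so
$$E(\partial_1f+\partial_2f)^2\le\Phi(\mu)+La.$$
Apply the Poincaré inequality conditionally on the path up to time $t$, and use (8). We get
$$\Gamma_{I_{a,w}}(t)\ge cwt\quad(t\le a^2),\qquad\Gamma_{I_{a,w}}(t)\ge-Lat\ge-Lt^{3/2}\quad(t>a^2).$$

Take $a_\ell=16^{-\ell}\delta$ and $w_\ell=4^\ell\delta$ for all $\ell\ge0$ with $w_\ell\le1$. Then $w_\ell^2a_\ell=\delta^3$. Set
$$I^\sharp=\kappa\sum_\ell2^{-\ell-1}I_{a_\ell,w_\ell}$$
with a small constant $\kappa$. The bounds on the cost and the mean follow from convexity. Concavity and Lemma 3.1 give
$$\Gamma_{I^\sharp}(t)\ge ct^{3/2}+c\delta t\sum_{\ell:\,a_\ell^2\ge t}2^\ell .$$
If $t=\delta^2u$ with $\delta^8\le u\le1$, then the largest $\ell$ with $2^\ell\le u^{-1/16}$ occurs in this sum. This proves the gain estimate.

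Finally, apply Lemma 3.2(ii) to $I^\sharp$ with $\omega=1/(2T)$. It gives $\Lambda(T)\le2T\delta^8+L\int_0^\infty du/\psi$ for all small $\delta$, so $\Lambda<\infty$. Lemma 3.1 gives $\Lambda(1)>0$. □

**Lemma 3.4** *Fix $\theta,\rho\in(0,1/2)$ and $\mu=\pm\tau$. There is a continuous $\gamma>0$ on $[\rho/2,2/\rho]$ with*
$$\int_\rho^{1/\rho}\frac{du}{\gamma(u)}\le\frac{\Lambda+\theta}{(1-\theta)^2},$$
*and for every small $\delta$ there is a perturbation $I$, such that:*

(a) *$\operatorname{cost}(I)\le(1-\theta/3)\phi_*\delta^3$ and $EI=O(\delta^2)$;*

(b) *$\Gamma_I(\delta^2u)\ge\phi_*\delta^3(\gamma(u)-o(1))$ uniformly on $[\rho/2,2/\rho]$;*

(c) *$\Gamma_I(\delta^2u)\ge c\theta\delta^3\psi(u)$ for $\delta^8\le u\le\delta^{-2}$;*

(d) *$\operatorname{Var}_t(X_0^++I)\le t\,\Phi(-1/\delta)$ for $t\le\delta^{10}$.*

*Proof* Choose $T\ge\max\{2/\rho,2/\theta\}$ with $\theta\hat\Gamma_0(\rho/2)>2/T$. By Lemma 3.1 we may also require that every Gaussian perturbation of cost at most $\phi_*\delta^3$ has nonnegative gain for $t\ge T\delta^2$. Take an admissible $\hat I$ for which the integral in (9) is at most $\Lambda+\theta$. By continuity, $\hat\Gamma_{\hat I}\ge-1/T$ on $[0,T]$.

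We first make the gain positive. By concavity, the gain $\hat\Gamma_1$ of $\hat I_1=(1-\theta)\hat I$ satisfies
$$\hat\Gamma_1\ge(1-\theta)\hat\Gamma_{\hat I}+\theta\hat\Gamma_0.$$
Let $u_0$ be the largest $u\le T$ with $\hat\Gamma_1(u)\le1/T$. Then $0<u_0<\rho/2$ and $\hat\Gamma_1(u_0)=1/T$.

Put $\hat I_2=E_{u_0}\hat I_1$, and let $\hat\Gamma_2$ be its gain. Orthogonality of martingale increments gives
$$\hat\Gamma_2=\hat\Gamma_1-1/T+\hat\Gamma_0(u_0)>0\quad\text{on }[u_0,T],$$
$$\widehat{\operatorname{cost}}(\hat I_2)=\widehat{\operatorname{cost}}(\hat I_1)+1/T-\hat\Gamma_0(u_0)\le1-\theta/2.$$
On $[\rho/2,T]$ we have $\hat\Gamma_2\ge(1-\theta)(\hat\Gamma_{\hat I}+1/T)$. Hence $\gamma=(1-\theta)\hat\Gamma_2$ satisfies the integral bound.

Transfer $\hat I_2$ to the Gaussian model by Lemma 3.2(i), and call the result $I^\flat$. For small $\delta$, its cost is at most $\phi_*\delta^3$. Its support has probability $O(\delta)$, so $EI^\flat=O(\delta^2)$. Its gain equals $\Gamma_0$ on $[0,u_0\delta^2]$, is positive on $[u_0\delta^2,T\delta^2]$ by uniform convergence, and is nonnegative beyond by the choice of $T$. Therefore
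$$I^\circ=(1-\theta)I^\flat+\theta I^\sharp$$
satisfies (a)–(c), with $\theta/2$ in place of $\theta/3$.

To obtain (d), put $t_*=\delta^{10}$, $Y^\circ=X_0^++I^\circ$, and
$$Y=\max\{X_0,\ E_{t_*}Y^\circ+\delta^4\},\qquad I=Y-X_0^+\ge0.$$
Since $E_{t_*}Y^\circ\ge X_{t_*}$, the Poincaré inequality gives (d). Moreover, $Y$ differs from $E_{t_*}Y^\circ+\delta^4$ by at most $(X_0-X_{t_*}-\delta^4)^+$, whose norm is smaller than any power of $\delta$. So the cost and the mean increase by $O(\delta^4)$. For $t\ge t_*$, the gain drops by less than any power of $\delta$. Thus (a)–(c) remain true. □

### 3.2 A lower bound for all algorithms

**Lemma 3.5** *Let $\delta$ be small. Suppose that algorithms with $k-1$ rounds solve (S) or (H) with probability not tending to zero as $n\to\infty$. Then there are a Gaussian model with $|\mu|=\tau+O(\delta^{3/2})$, a perturbation $I$ with $\operatorname{cost}(I)\le\phi_*\delta^3+L\delta^6$, and times $1=t_0\ge\dots\ge t_k=0$ such that, for $0\le j<k$,*
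$$\alpha_*(t_j-t_{j+1})\le(1-\nu)\Gamma_I(t_j)+L(\delta^{3/2}t_j+\delta^{9/2}), \tag{11}$$
$$\sqrt{t_{j+1}}\ge(\sqrt r-L\delta^3)\sqrt{t_j}-L\eta. \tag{12}$$
*The constants do not depend on $k$.*

*Proof* One more round puts the output in $\mathcal V_k$ or $\mathcal U_k$. Along a subsequence, choose successful outcomes in $\Omega_n$. We pass to further subsequences so that all bounded scalars converge.

In each case we shall apply Lemma 2.3 and obtain numbers $c_j\ge0$ with $\sum_jc_j^2=1$. We then write
$$t_j=\sum_{i>j}c_i^2,\qquad W=\sum_jc_j\xi_j,\qquad\sigma_j=\|Z-E[Z\mid\mathcal G_j]\|.$$
We shall also define variables $X_0$ and $Y\ge X_0^+$ on $\{S=-1\}$. Their moments are taken conditionally on that event, and we put $v_j=E(Y-E[Y\mid\mathcal G_j])^2$.

*Problem (S).* Normalize $\|z\|=\sqrt n$, and put $a_j=H_j^*z$. Since $\|Kz\|$ and $\|Gz\|$ are $O(n)$ and $m\neq0$, we have $\langle s,z\rangle=O(\sqrt n)$. By (5),
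$$Kz=\sum_i(F_iV_i^*z+U_ia_i)+m\langle s,z\rangle\mathbf 1+o_n(n).$$
Take the inner product with the unit vector in the direction of $\sum_{i>j}F_iV_i^*z$, when this sum is nonzero. By (6), the terms with $i\le j$ and the multiple of $\mathbf 1$ contribute $o_n(n)$. Hence
$$\sqrt J\operatorname{dist}(z,\mathcal V_j)\le\Big(\sum_{i>j}\|a_i\|^2\Big)^{1/2}+\eta\sqrt{Jn}+o_n(n)\qquad(0\le j\le k). \tag{13}$$

Write $\|a_j\|/n\to\lambda c_j$. By (6), and by (13) with $j=0$, we have $(1-\eta)\sqrt\alpha\le\lambda\le1$. Apply Lemma 2.3 to $\lambda z$, with $e_j$ in the direction of $a_j$ (arbitrary if $a_j=0$). Then $Z\ge0$ on $\{S=-1\}$, and
$$\|Z\|\le\lambda,\quad E[ZS]=0,\quad E[Z\xi_j]=\lambda^2c_j,\quad\lambda^2\sqrt{t_j}\le\sigma_j\le\lambda^2\sqrt{t_{j+1}/\alpha}+\eta.$$
Here the lower bound on $\sigma_j$ is Bessel's inequality.

On $\{S=-1\}$ put $X_0=\tau-W$ and $Y=(Z+X_0)^+$, and let $\mu=\tau$. By (4),
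$$(1-\nu)\|Y\|^2\le\|Z-W-\tau S\|^2\le1+\tau^2-\lambda^2,\qquad(1-\nu)\|X_0^+\|^2=1+\tau^2-\alpha_*.$$
It follows that
$$0\le(1-\nu)\big(\|Y\|^2-\|X_0^+\|^2\big)\le\alpha_*-\lambda^2\le\alpha_*(\varepsilon+2\eta).$$
Taking a positive part does not increase conditional variance. Applying this to $Z-W-\tau S$ gives
$$(1-\nu)v_j\le\sigma_j^2+(1-2\lambda^2)t_j.$$

*Problem (H).* Normalize $\|h\|=1$. Write $U_j^*h=-c_je_j$ and $\tau'=-m\langle\mathbf 1,h\rangle$. The first $N$ coordinates of $K^*h$ show that $\tau'$ is bounded. By (5),
$$K^*h=z'-\sum_jc_jg_j-\tau's+o_n(\sqrt n),\qquad z'=\sum_jV_jF_j^*h.$$
By (6), $\operatorname{dist}(z',\mathcal V_j)\le\sqrt{Jt_j}+o_n(\sqrt n)$ for $0\le j\le k$.

Move $z'$ by at most $\eta\sqrt J+o_n(\sqrt n)$ to a point $z$ with $z-\sum_jc_jg_j-\tau's\in D^*$, and apply Lemma 2.3. Then $Z=W+\tau'$ on $\{S=1\}$ and $Z\ge W-\tau'$ on $\{S=-1\}$. Moreover,
$$\|Z\|\le\sqrt\alpha(1+\eta),\qquad\sqrt{\nu t_j}\le\sigma_j\le\sqrt\alpha\big(\sqrt{t_{j+1}}+\eta\big).$$
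Put $X_0=W-\tau'$, $Y=Z^+$ and $\mu=-\tau'$. Then $\sigma_j^2\ge\nu t_j+(1-\nu)v_j$, and
$$\Psi(\tau')+(1-\nu)\big(\|Y\|^2-\|X_0^+\|^2\big)\le\alpha(1+\eta)^2\le\alpha_*+\alpha_*(\varepsilon+2\eta)+L\delta^6.$$
Strong convexity of $\Psi$ gives $|\tau'-\tau|\le L\delta^{3/2}$.

*Both problems.* In view of (4), we have shown that $\|Y\|^2-\|X_0^+\|^2\le\phi_*\delta^3+L\delta^6$ and
$$(\sqrt{\alpha_*r}-L\delta^3)\sqrt{t_j}\le\sigma_j\le(\sqrt{\alpha_*}+L\delta^3)\sqrt{t_{j+1}}+\eta,$$
$$\sigma_j^2\ge\alpha_*t_j-(1-\nu)\big(\Phi(\mu)t_j-v_j\big)-L\delta^{3/2}t_j.$$
Place the partial sums of $X_0$ at the times $t_j$, and join them by independent Brownian bridges. This gives a path $X$ of the Gaussian model. Put $I=E[Y\mid X]-X_0^+$.

Jensen's inequality gives the cost bound. Lemma 2.1 and (8) give $\Gamma_I(t_j)\ge\Phi(\mu)t_j-v_j$. Now (11) and (12) follow from the last two displays, because $\eta\le L\delta^3$ and $\delta^3\sqrt t\le\delta^{3/2}t+\delta^{9/2}$. □

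**Theorem 3.1** *Consider Example 1.1, and let $\beta\in(0,1)$. If $\varepsilon\ge0$ and $\eta>0$ are sufficiently small, depending only on $\nu$ and $\beta$, then every sequence of algorithms with at most $(1-\beta)R(\varepsilon,\eta)$ rounds solves (S), respectively (H), with probability tending to zero as $n\to\infty$.*

*Proof* We bound from below the number $k$ in Lemma 3.5. Fix $T\geq1$, put $\omega=1/(6T)$, and take $\hat I$ and $\varrho$ from Lemma 3.2(ii). Write $\hat\Gamma=\hat\Gamma_{\hat I}$ and $u_j=t_j/\delta^2$.

Consider a step with $u_{j+1}<T$. By (12), $u_j=O(T)$. Then (11) and Lemma 3.1 give $u_j-u_{j+1}=O(\delta)$, so $u_j\le2T$ for small $\delta$. By (11) and (4),
$$u_j-u_{j+1}\le\tau\delta\big(\hat\Gamma(u_j)+2\omega\big).$$
With $\hat Y=X_0^++\hat I$, we can write
$$\hat\Gamma(u)=\hat\Gamma_0(u)+E\big[\Delta_u^2;\,|X_{2T}|\le\varrho\big]-E\big[(\hat Y-E_u\hat Y)^2;\,|X_{2T}|\le\varrho\big].$$
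The first two terms are Lipschitz in $u$, with constants depending only on $T$ and $\varrho$. The last expectation is nondecreasing in $u$. Hence, for small $\delta$,
$$0\le u_j-u_{j+1}\le\tau\delta\big(\hat\Gamma(u)+3\omega\big)\qquad\text{for all }u\in[u_{j+1},u_j].$$
These intervals cover $[0,T]$. Thus $\hat\Gamma+1/T\ge1/(2T)$ on $[0,T]$, and each step contributes at most $\tau\delta$ to the integral in (9). The steps with $u_j\ge\delta$ cover $[\delta,T]$, so there are at least $\Lambda(T)/(\tau\delta)-2T$ of them.

It remains to count the later steps. Let $i$ be the first index with $t_i<\delta^3$. By (12), $\sqrt{t_i}\ge c\delta^{3/2}$. For a suitable constant $L'$, (12) also gives
$$\sqrt{t_{j+1}}+L'\eta\ge(\sqrt r-L\delta^3)\big(\sqrt{t_j}+L'\eta\big).$$
Since $t_k=0$, we obtain
$$k-i\ge(2-o(1))\frac{\log(1/\eta)}{\log(1/r)}-O(\log(1/\delta)).$$
Choose $T$ with $\Lambda(T)>(1-\beta/2)\Lambda$, and add the two counts. □

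### 3.3 An optimal algorithm

Fix $\theta$ and $\rho$. Take $I$ from Lemma 3.4, with $\mu=\tau$ for (S) and $\mu=-\tau$ for (H), and put $Y=X_0^++I$.

Let $W_t$ be a Brownian motion with $W_1=0$. Orient Wiener integrals so that $\int_0^tdW=W_0-W_t$. Let $S$ be an independent sign with $P(S=1)=\nu$, and include $S$ in the conditioning $E_t$. Put
$$\Xi=W_0+\tau S,\qquad\eta'=(1-\theta/4)\eta.$$

**For (S),** take $X_t=\tau-W_t$ and $d=(1-\nu)EI/\nu$. Put $Z=\Xi+d$ on $\{S=1\}$ and $Z=\Xi+Y$ on $\{S=-1\}$. Then $Z\ge0$ on $\{S=-1\}$, and $E[ZS]=0$ by (2). Let $\int_0^1a\,dW$ be the orthogonal projection of $Z$ onto the Wiener integrals with deterministic integrands. Put $\alpha'=\alpha(1-\eta')^2$ and $\lambda=\alpha_*^2/\alpha'$.

**For (H),** take $X_t=W_t-\tau$. Put $Z=\Xi$ on $\{S=1\}$ and $Z=Y$ on $\{S=-1\}$, so that $Z\ge\Xi$. Put $a\equiv\alpha_*$ and $\lambda=\alpha'=\alpha(1+\eta')^2$.

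In both cases, set
$$q(t)=\alpha_*^{-2}\int_0^ta(u)^2\,du,\qquad\sigma(t)^2=\operatorname{Var}_tZ\ge\nu t.$$

**Lemma 3.6** *For small $\delta$:*

(i) *$ct\le q(t)\le Lt$ and $|\sqrt{q(t)}-\sqrt t|\le L\delta^{3/2}$;*

(ii) *$\alpha_*q(t)-\sigma(t)^2\ge(1-\nu)\Gamma_I(t)>0$ for $t>0$;*

(iii) *$\sigma(t)^2/(\alpha_*q(t))=r+o(1)$ uniformly for $0<t\le\delta^{10}$;*

(iv) *$\lambda\ge\alpha_*$ and $\|Z\|^2\le\lambda q(1)$.*

*Proof* Parts (c) and (d) of Lemma 3.4 show that $\Gamma_I>0$ on $(0,1]$. Part (a) and (4) give
$$|\alpha'-\alpha_*|\ge(1-\nu)\operatorname{cost}(I)+c\theta\delta^3. \tag{14}$$

For (H), we have $q(t)=t$ and
$$\sigma(t)^2=\nu t+(1-\nu)\operatorname{Var}_tY=\alpha_*t-(1-\nu)\Gamma_I(t),\qquad\|Z\|^2=\alpha_*+(1-\nu)\operatorname{cost}(I).$$
All four claims follow.

For (S), put
$$w(t)=\operatorname{Var}_t(Z-\Xi)=(1-\nu)\operatorname{Var}_tY=(1-\alpha_*)t-(1-\nu)\Gamma_I(t).$$
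Both $\sigma(t)$ and $\alpha_*\sqrt{q(t)}$ lie within $\sqrt{w(t)}$ of $\sqrt t$. This gives the first part of (i) and, with Lemma 3.4(d), also (iii). If $I$ were zero, Gaussian integration by parts would give $a\equiv\alpha_*$. Hence $\alpha_*|\sqrt{q(t)}-\sqrt t|\le\|I\|$, which completes (i).

Next, $2E[Z(W_0-W_t)]\le2\alpha_*\sqrt{q(t)t}\le\alpha_*(q(t)+t)$. Therefore
$$w(t)\ge\sigma(t)^2-\alpha_*q(t)+(1-\alpha_*)t,$$
which is (ii). Finally, $E[ZS]=0$, (14) and $d=O(\delta^2)$ give
$$2E[ZW_0]-\|Z\|^2=\|\Xi\|^2-\|Z-\Xi\|^2=\alpha_*-(1-\nu)\operatorname{cost}(I)-\nu d^2\ge\alpha'.$$
Thus $\alpha_*\sqrt{q(1)}\ge E[ZW_0]\ge\sqrt{\alpha'}\,\|Z\|$. Since $\alpha'\le\alpha_*$, this proves (iv). □

We now discretize. By (ii), we can choose $1=t_0>t_1>\dots>0$ with
$$\alpha_*q(t_j)=\sigma(t_{j-1})^2. \tag{15}$$
Stop at the first $k$ with $q(t_k)\le(\delta\eta)^2$; the proof of Theorem 3.2 shows that $k$ is finite. Put $t_{k+1}=0$. For $1\le j\le k+1$, put
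$$c_j=\big(q(t_{j-1})-q(t_j)\big)^{1/2},\qquad b_j=\sqrt\lambda\,c_j,\qquad\xi_j=\frac1{\alpha_*c_j}\int_{t_j}^{t_{j-1}}a\,dW.$$
The $\xi_j$ are independent standard normal variables. Let $\omega_0,\dots,\omega_k$ be further independent standard normal variables, and let $\mathcal G_j$ be generated by $S,\omega_0,\dots,\omega_k,\xi_1,\dots,\xi_j$.

Define $\bar Z$ by adding a term to $E[Z\mid\mathcal G_{k+1}]$. For (S), add a multiple of $\omega_01_{\{S=1\}}$. For (H), add a nonnegative multiple of $1_{\{S=-1\}}$. By (iv), we can choose the multiple so that $\|\bar Z\|^2=\lambda q(1)$. The constraints stated for $Z$ remain true for $\bar Z$. By Lemma 2.1, (15) and (iv),
$$\|E[\bar Z\mid\mathcal G_{j-1}]\|^2\ge\lambda q(1)-\alpha_*q(t_j)\ge\sum_{i\le j}b_i^2\qquad(1\le j\le k). \tag{16}$$

Define successively
$$\Theta_j=E[\bar Z\mid\mathcal G_{j-1}]-\sum_{i<j}b_i\mathsf v_i,\qquad\mathsf v_j=\frac{b_j\Theta_j}{\|\Theta_j\|^2}+\Big(1-\frac{b_j^2}{\|\Theta_j\|^2}\Big)^{1/2}\omega_j .$$
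By induction, $\Theta_j$ is orthogonal to the earlier $\mathsf v_i$, and (16) gives $\|\Theta_j\|\ge b_j$. So $\mathsf v_1,\dots,\mathsf v_k$ are well defined and orthonormal, $\mathsf v_j$ is $\mathcal G_{j-1}$-measurable, and
$$E[\bar Z\mathsf v_j]=b_j,\qquad\Big\|\bar Z-\sum_{j\le k}b_j\mathsf v_j\Big\|=\sqrt{\lambda q(t_k)}\le L\delta\eta. \tag{17}$$
None of these scalar functions depends on $n$ or on the matrices.

**Algorithm 3.1** Draw independent standard normal vectors in $\mathbb R^n$ to represent $\omega_0,\dots,\omega_k$ and $\xi_{k+1}$. Represent $S$ by $s$. For $j=1,\dots,k$:

1. Evaluate $\mathsf v_j$ coordinatewise, with $g_i$ representing $\xi_i$ for $i<j$. Orthonormalize the result against $v_1,\dots,v_{j-1}$ to get $v_j$.
2. Compute $Kv_j$, and form $f_j=F_j$ as in Lemma 2.2.
3. Orthonormalize $-f_j$ against $u_1,\dots,u_{j-1}$ to get $u_j$.
4. Compute $K^*u_j$, and form $g_j=H_j$ as in Lemma 2.2.

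For (S), evaluate $\bar Z$ coordinatewise to get $z$. Add a constant to its first $N$ coordinates so that $\langle s,z\rangle=0$, and return $z$.

For (H), put $h=-\sum_{j\le k}c_ju_j$. Add a multiple of $\mathbf 1$ so that $m\langle\mathbf 1,h\rangle=-\tau$, and return $h$.

**Theorem 3.2** *Consider Example 1.1, and let $\beta\in(0,1)$. There are $\theta$ and $\rho$ such that the following holds for all sufficiently small $\varepsilon\ge0$ and $\eta>0$. Algorithm 3.1 uses at most $(1+\beta)R(\varepsilon,\eta)$ rounds, each with one product by $K$ and one by $K^*$. It solves (S), respectively (H), with probability tending to one as $n\to\infty$.*

*Proof* We first count the rounds. Put $q_j=q(t_j)/\delta^2$. By (15) and Lemma 3.6(ii),
$$q_{j-1}-q_j\ge\frac{(1-\nu)\Gamma_I(t_{j-1})}{\alpha_*\delta^2}.$$
Apart from at most two steps that cross $\rho$ or $1/\rho$, there are three kinds of steps.

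- Suppose that $[q_j,q_{j-1}]\subseteq[\rho,1/\rho]$. Lemmas 3.6(i) and 3.4(b) give $q_{j-1}-q_j\ge\tau\delta(\gamma(q_{j-1})-o(1))$. Since $\gamma$ is positive and uniformly continuous, the number of such steps is at most
$$(1+o(1))\frac{\Lambda+\theta}{(1-\theta)^2\tau\delta}.$$
- Suppose that the step lies outside $(\rho,1/\rho)$ and $t_{j-1}\ge\delta^{10}$. Lemmas 3.6(i) and 3.4(c) give $q_{j-1}-q_j\ge c\theta\delta\psi(q_{j-1})$. Since $\psi$ is increasing, the number of such steps is at most
$$\frac L{\theta\delta}\int_{(0,\rho)\cup(1/\rho,\infty)}\frac{du}{\psi(u)}.$$
- Suppose that $t_{j-1}<\delta^{10}$. Lemma 3.6(iii) gives $q_j/q_{j-1}=r+o(1)$. The number of such steps is at most $(2+o(1))\log(1/(\delta\eta))/\log(1/r)$.

Taking $\theta$ small, then $\rho$ small, and then $\delta$ small, we get $k\le(1+\beta)R(\varepsilon,\eta)$.

Now fix these parameters and let $n\to\infty$. By Lemma 2.2, the $g_j$ and the vectors drawn at the start are independent and standard normal. The law of large numbers therefore applies to all inner products of coordinatewise evaluations. In particular, $\sqrt n\,v_j$ differs from the evaluation of $\mathsf v_j$ by $o_n(\sqrt n)$. Also $f_j=-\sqrt Ju_j+o_n(\sqrt n)$ by (6). So (5) becomes
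$$G=\sum_{j\le k}u_j\big(g_j-\sqrt Jv_j\big)^*+P^\perp_{\mathcal U_k}GP^\perp_{\mathcal V_k}+o_n(\sqrt n). \tag{18}$$

For (S), the final correction has norm $o_n(\sqrt n)$, because $E[\bar ZS]=0$. The output lies in $D$ and satisfies $Kz=Gz$. Moreover, $E[\bar Z\xi_j]=\alpha_*c_j=\sqrt{\alpha'}\,b_j$. By (17) and (18),
$$\|Kz\|/n\le(\sqrt\alpha-\sqrt{\alpha'})\|\bar Z\|+L\delta\eta+o_n(1).$$
Since $\|z\|/\sqrt n\to\|\bar Z\|\ge c$, the relative residual is at most $\eta'+L\delta\eta+o_n(1)$.

For (H), the final correction has norm $o_n(1)$, because $\langle\mathbf 1,u_j\rangle=o_n(\sqrt n)$. By (18), $K^*h$ is within $o_n(\sqrt n)$ of the evaluation of
$$\sqrt{\alpha/\alpha'}\sum_{j\le k}b_j\mathsf v_j-\Xi+c_{k+1}\xi_{k+1}.$$
By (17), this variable is within $\sqrt{\alpha'}-\sqrt\alpha+L\delta\eta$ of $\bar Z-\Xi$, whose evaluation lies in $D^*$. Also $\|h\|^2\to1-t_k\ge1-(\delta\eta)^2$. So the relative residual is again at most $\eta'+L\delta\eta+o_n(1)$.

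For small $\delta$ we have $\eta'+L\delta\eta<\eta$, which proves the theorem. □

**Remark 3.1** The two theorems have the same leading constant, although Theorem 3.1 allows any sublinear number of products per round. Block methods of sublinear width therefore save only a vanishing fraction of the rounds.

**Remark 3.2** Algorithm 3.1 is tailored to the Gaussian law and uses a near-minimizer of (9). It shows that the lower bound is attained. We do not propose it as a solver for general matrices.

## 4 Applications

We first return to the algorithms that prompted the question.

**Corollary 4.1** *Consider Example 1.1 with $\alpha=(1-\varepsilon)\alpha_*$, the ball and box of [2], and sufficiently small $\varepsilon\ge0$ and $\eta>0$. Run Algorithm 3.1 or 3.2 of [2], or FISTA with backtracking, with or without added inertial terms. Let the starting point and the input parameters be independent of $A$ and $B$. With probability tending to one, at least $c(\varepsilon+2\eta)^{-1/3}$ iterations and line-search trials in total are needed to produce a nonzero $(x,y)\in C\times Q$ with*
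$$\|Ax-By\|\le\eta\sqrt J\,\|(x,y)\|.$$

*Proof* A product with $A$, $B$, $A^*$ or $B^*$ can be read from one product with $K$ or $K^*$. Thus each iteration or trial takes a bounded number of rounds. One more round tests the points produced. Now apply Theorem 3.1. □

At the top of the peak, we obtain the optimal rate of convergence.

**Corollary 4.2** *In Example 1.1, let $\alpha=\alpha_*$. Let $\eta_k$ be the infimum of the tolerances that $k$-round algorithms attain with probability tending to one. For both (S) and (H),*
$$\lim_{k\to\infty}k^3\eta_k=\frac{\Lambda^3}{2\tau^2}.$$

*Proof* As $\eta\to0$, we have $R(0,\eta)\sim\Lambda(2\tau^2\eta)^{-1/3}$. Apply Theorems 3.1 and 3.2. □

## 5 Numerical examples

We ran no new experiments. The table evaluates $J_*=N+M\Phi(-\tau)$ for the three sizes used in [2]. Its last column gives the value of $J$, among $50,100,\dots,250$, at which the iteration count is largest in Tables 1–3 of [2]. For each size this value is the same for all methods tested, including FISTA.

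| $(N,M)$ | $\tau$ | $J_*$ | $J$ with the most iterations |
|---|---|---|---|
| $(100,50)$ | 0.162 | 122 | 150 |
| $(150,150)$ | 0.276 | 209 | 200 |
| $(200,250)$ | 0.323 | 293 | 250 |

In each case the maximum is at a grid point adjacent to $J_*$. In the third case $J_*$ lies beyond the tested range, which agrees with the absence of an interior maximum.

This comparison is only a consistency check. The grid is coarse, and [2] uses uniform entries and an absolute stopping rule. In particular, those runs were not asked to solve (H) above $J_*$.

## 6 Conclusion

For large Gaussian split equality problems, no algorithm based on matrix-vector products avoids the peak at the critical ratio, provided that it must return a nonzero approximate solution or an approximate separating hyperplane. Formula (3) gives the lowest attainable profile to leading order on both sides. Three questions remain open: the numerical value of $\Lambda$, the extension to uniformly distributed entries, and the form of (3) when $\varepsilon$ and $\eta$ decrease with $n$.
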